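\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calC}{\mathcal C}
\newcommand{\calI}{\mathcal I}
\newcommand{\calL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
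\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}

\title{Optimally Sparse Post-Processing for\\Group Fairness in Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal group-fair classifier is a linear post-processing of the risk score and the group memberships, with a weight for every class and protected group. When groups are intersections of attributes, this means exponentially many weights. We show that logarithmically many suffice. For any classifier and any $K$ overlapping groups of mass at least $p$, there is a deterministic linear post-processing with $O(\log K/(p\eps^2))$ nonzero weights that matches every group-conditional prediction rate to within $\eps$ and has no larger risk. The bound does not depend on the number of classes, holds with or without attribute-awareness, and assumes only that ties have probability zero. It is optimal up to a constant factor once $K\geq(p\eps^2)^{-2}$. The proof combines a fixed point argument with the $M^*$ bound from convex geometry. We also give an algorithm that returns a sparse fair classifier with no excess risk, at the price of one more logarithmic factor in the number of weights. It solves a single randomly perturbed linear program, and runs in polynomial time given an auditor for the groups.
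\end{abstract}

\section{Introduction}\label{sec:intro}

Group fairness asks that a classifier assign each outcome at similar rates across a collection of protected groups. Statistical parity (SP), equal opportunity (EOpp), and equalized odds (EO; \citealp{hardt}) all have this form. Protecting each sensitive attribute separately can leave large disparities between their intersections~\citep{kearns}, so the collection may need to be very large: $M$ binary attributes define up to $3^M$ intersectional groups.

Post-processing enforces these criteria on top of a trained predictor. \citet{xian} show that the Bayes optimal fair classifier has a simple form, in multiclass problems and with or without access to the sensitive attribute. One adds a weighted sum of the (predicted) group memberships to the risk of each class and outputs the class with the smallest total. Their algorithm, LinearPost, reads the weights from the dual of a linear program. For binary SP with observed attributes, the result is a points system, in which each group carries a bonus and an applicant is accepted if their score plus bonuses exceeds a cutoff.

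This rule has a weight for every group, and \citet{xian} name the resulting exponential cost for intersecting groups as a limitation of their framework. They suggest replacing the rule by a randomized ensemble, as in \citet{kearns}, and leave this to future work. An ensemble, however, gives up the form of the optimal classifier. It decides by lottery, and it may accept one applicant while rejecting another who has the same memberships and a higher score.

In this paper, we determine how many weights the linear form itself needs. An exactly optimal classifier can require a weight for each of the $K$ groups. If the fairness tolerance is relaxed by $\eps$, the worst-case number drops to order $\log K/\eps^2$ for groups of constant mass, with no loss in accuracy. For intersectional groups of constant mass, a points system with $O(M/\eps^2)$ entries is therefore enough.

We set up the problem and summarize the results in Section~\ref{sec:summary}, and review earlier work in Section~\ref{sec:related}. Section~\ref{sec:main} proves the sparse representation theorem. Section~\ref{sec:alg} gives an algorithm that finds a sparse classifier from unlabeled samples, and Section~\ref{sec:tight} shows that the representation theorem is tight.

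\subsection{Preliminaries and Main Results}\label{sec:summary}

We adopt the setting of \citet{xian}. An individual has features $X$, a label $Y\in\calY$, and indicators $Z\in\{0,1\}^K$ of membership in $K\geq2$ possibly overlapping groups. Write $L=|\calY|\geq 2$. The \emph{pointwise risk} $r(x,y)\geq0$ is the cost of predicting $y$ at $x$, and is assumed integrable. A possibly randomized classifier $h$ has risk $R(h)=\E[r(X,h(X))]$.

The \emph{group predictor} is $g(x,k)=\Pr(Z_k=1\mid X=x)$, which is an indicator when membership is observed. Let $p_k=\E[g(X,k)]>0$ and $\gamma_k(x)=g(x,k)/p_k$. The \emph{rates} of $h$ are
\[
\mu_{y,k}(h)=\Pr(h(X)=y\mid Z_k=1)=\E\big[\gamma_k(X)\,\one[h(X)=y]\big].
\]
Our bounds depend on the groups through
\[
\Gamma=\max_k\E[\gamma_k(X)^2]\qquad\text{and}\qquad B=\max_k\sup_x\gamma_k(x),
\]
which satisfy $1\leq\Gamma\leq B\leq1/\min_kp_k$. When the features reveal little about membership, $\Gamma$ and $B$ can be small even if the groups are rare.

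\begin{definition}[Group Fairness; \citealp{xian}]\label{def:fair}
Let $\calC$ be a collection of pairs $(y,\calI)$ with $y\in\calY$ and $\calI\subseteq[K]$. A classifier $h$ is \emph{$\alpha$-fair} if $\mu_{y,k}(h)-\mu_{y,k'}(h)\leq\alpha$ for all $(y,\calI)\in\calC$ and $k,k'\in\calI$. The minimum risk of an $\alpha$-fair randomized classifier is denoted by $\OPT_\alpha$.
\end{definition}

SP is the case where the groups are defined by sensitive attributes. EOpp and EO intersect these groups with the events $\{Y=y'\}$. The \emph{linear post-processing} with weights $w\in\RR^{\calY\times[K]}$ is
\begin{equation}\label{eq:rule}
h_w(x)=\argmin_{y\in\calY}\Big(r(x,y)+\sum_{k\in[K]}g(x,k)\,w(y,k)\Big),
\end{equation}
where ties go to the smallest class. We write $\|w\|_0$ for the number of nonzero weights. As in \citet{xian}, we assume that ties are negligible.

\begin{assumption}[No Ties]\label{ass:ties}
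For each fixed $w$, the minimizer in \eqref{eq:rule} is unique for almost every $x$.
\end{assumption}

\begin{remark}[Ties and Plugin Predictors]
Assumption~\ref{ass:ties} is purely qualitative, and we need no margin or density bound. If it fails, adding independent uniform noise on $(-\sigma,\sigma)$ to each $r(x,y)$ restores it~\citep{xian}. The risk guarantees below then increase by at most $\sigma$, and none of the other bounds depends on $\sigma$. Our proofs also apply to estimated $r$ and $g$, with risk and rates computed from the estimates. These are the true rates of $h_w$ when $g$ is multicalibrated on the level sets of $(r,g)$.
\end{remark}

\paragraph{Main Results.}
Theorem~\ref{thm:main} shows that every classifier $h^*$ can be replaced by a linear post-processing with
\[
\|w\|_0=O\Big(\frac{\Gamma\ln K}{\eps^2}\Big),\qquad
\max_{y,k}|\mu_{y,k}(h_w)-\mu_{y,k}(h^*)|\leq\eps,\qquad R(h_w)\leq R(h^*).
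\]
The conclusion concerns all $K$ groups, although only those with a nonzero weight are consulted at test time. It does not mention a fairness criterion, so it applies to any criterion defined through the rates.

Theorem~\ref{thm:lower} gives a lower bound of $\Omega(\Gamma\eps^{-2}\ln(K\eps^2/\Gamma))$ weights. It holds for binary SP with observed attributes, even if a constant excess risk is allowed.

Theorem~\ref{thm:alg} is the algorithmic counterpart. We add Gaussian noise inside the fairness constraints of the empirical linear program, once, at training time. Its dual solution then has $O(B\eps^{-2}\ln^2(KLN/\delta))$ nonzero entries, where $N$ is the sample size and $\delta$ the failure probability. The resulting classifier is $(\alpha+\eps)$-fair and has risk at most $\OPT_\alpha$.

\subsection{Related Work}\label{sec:related}

\paragraph{Post-Processing.}
Characterizations of the optimal fair classifier in the form \eqref{eq:rule} appear, at various levels of generality, in \citet{yang}, \citet{globus}, \citet{chen}, and \citet{xian}. All have a parameter for every group or constraint. \citet{chzhen} treat general expectation constraints by entropic regularization, which gives a randomized softmax rule with a multiplier for every constraint.

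\paragraph{Intersecting Groups.}
The game-theoretic algorithms of \citet{agarwal}, \citet{kearns}, and \citet{globus} return randomized ensembles, and \citet{kearns} handle exponentially many groups through an auditing oracle. Hashing can make a randomized classifier deterministic~\citep{cotter}, but the result does not have the form \eqref{eq:rule}. \citet{nemecek} train sparse intersectionally fair classifiers by mixed-integer optimization. These works do not bound the number of weights that a single linear post-processing needs in order to match the Bayes optimal fair risk.

\paragraph{Sparsity and Perturbation.}
The usual way to sparsify a weighted sum is to subsample its terms (Maurey's method; see \citealp{barman}). This approximates the scores in \eqref{eq:rule}, but without a margin condition it says nothing about their minimizer. We instead use low-dimensional approximation in $\ell_\infty$, which goes back to \citet{kashin}, in the forms proved by \citet{pajor} and \citet{carl}. That low dimension leads to small supports is familiar from low-rank games~\citep{lipton}. Our step is to run the fixed point argument on a low-dimensional surrogate of the rates while keeping the classifier an exact minimizer.

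Our algorithm is related to the work of \citet{areces1,areces2} on stationary points of nonsmooth stochastic convex problems. Their second paper uses random linear tilts, and perturbing our constraints tilts the dual objective. Their concern is stationarity, whereas ours is the support of the solution. The change of variables in Lemma~\ref{lem:volume} borrows from the analysis of objective perturbation in differential privacy~\citep{chaudhuri}, and from the reading of face dimension as degrees of freedom~\citep{meyer}.

\section{Optimal Fair Classifier as a Sparse Post-Processing}\label{sec:main}

We allow each group its own slack $\eps_k>0$. Let $(G_1,\dots,G_K)$ be a centered Gaussian vector with $\E[G_kG_{k'}]=\E[\gamma_k(X)\gamma_{k'}(X)]$, and define the \emph{Gaussian width}
\begin{equation}\label{eq:width}
\omega=\E\Big[\max_k\frac{|G_k|}{\eps_k}\Big]\leq\sqrt{2\ln(2K)}\,\max_k\frac{\sqrt{\E[\gamma_k(X)^2]}}{\eps_k}.
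\end{equation}

\begin{theorem}[Sparse Representation]\label{thm:main}
There is a universal constant $c$ such that the following holds under Assumption~\ref{ass:ties}. For every (randomized) classifier $h^*$, there are weights $w$ with $\|w\|_0\leq c\,\omega^2$ such that
\[
R(h_w)\leq R(h^*)\qquad\text{and}\qquad|\mu_{y,k}(h_w)-\mu_{y,k}(h^*)|\leq\eps_k,\quad\forall y\in\calY,\ k\in[K].
\]
\end{theorem}

Taking $h^*$ to be an optimal $\alpha$-fair classifier and $\eps_k=\eps/2$ gives the following.

\begin{corollary}[Sparse Fair Classifier]\label{cor:fair}
Under Assumption~\ref{ass:ties}, for all $\calC$, $\alpha\geq0$, and $\eps>0$, some $h_w$ with $\|w\|_0=O(\Gamma\eps^{-2}\ln K)$ is $(\alpha+\eps)$-fair and has risk at most $\OPT_\alpha$.
\end{corollary}

The proof has two steps. Section~\ref{sec:fixed} obtains sparse weights from a low-dimensional approximation of the rates, and Section~\ref{sec:surrogate} constructs this approximation. Section~\ref{sec:inst} then applies the theorem to specific families of groups.

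\subsection{Deriving the Sparse Weights}\label{sec:fixed}

We first rescale so that the permitted error is $5$ in every coordinate. Put
\[
a_k=\frac{5\gamma_k}{\eps_k},\qquad \nu_{y,k}(h)=\E\big[a_k(X)\,\one[h(X)=y]\big]=\frac{5\mu_{y,k}(h)}{\eps_k}.
\]
For $\lambda\in\RR^{\calY\times[K]}$, let $h^\lambda$ be the rule \eqref{eq:rule} with $w(y,k)=5\lambda_{y,k}/(p_k\eps_k)$. It minimizes $r(x,y)+\sum_k\lambda_{y,k}a_k(x)$ at every $x$. Comparing it with $h^*$ and taking expectations gives
\begin{equation}\label{eq:lagrange}
\ip{\lambda}{\nu(h^\lambda)-\nu(h^*)}\leq R(h^*)-R(h^\lambda).
\end{equation}

In a linear program, a constraint receives a nonzero multiplier only if it is tight. The vector $\nu(h^\lambda)$ can range over a set of very high dimension, so many constraints can be tight together. We will instead impose the constraints on a nearby vector that has few degrees of freedom.

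\begin{definition}[Surrogate]
An \emph{$s$-dimensional surrogate} is a continuous map $\tilde\nu:\RR^{\calY\times[K]}\to\RR^{\calY\times[K]}$ such that $\|\tilde\nu(\lambda)-\nu(h^\lambda)\|_\infty\leq1$ for all $\lambda$, and whose range lies in a finite union of linear subspaces of dimension at most $s$.
\end{definition}

\begin{proposition}\label{prop:fixed}
If an $s$-dimensional surrogate exists, then for every $h^*$ there is a $\lambda$ with $\|\lambda\|_0\leq s$, $R(h^\lambda)\leq R(h^*)$, and $\|\nu(h^\lambda)-\nu(h^*)\|_\infty\leq5$.
\end{proposition}

A surrogate need not be the gradient of a concave function, so duality is not available. We use the following consequence of Brouwer's theorem~\citep{schaefer}: a continuous map $\Phi:\RR^n\to\RR^n$ has a fixed point if the set $\{\lambda:\lambda=t\Phi(\lambda)\text{ for some }t\in(0,1]\}$ is bounded.

\begin{proof}
We write $j$ for an index $(y,k)$. Choose a target $b$ with $\|b-\nu(h^*)\|_\infty\leq1$ that is generic in the following sense. For each of the finitely many subspaces $W$ covering the range of $\tilde\nu$, each index set $T$ with $|T|>s$, and each $\sigma\in\{\pm1\}^T$,
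\begin{equation}\label{eq:generic}
b_T+3\sigma\notin\{v_T:v\in W\}.
\end{equation}
The right-hand side is a proper subspace of $\RR^T$, so almost every $b$ qualifies.

Let $\operatorname{soft}(u)=\sign(u)\max(|u|-3,0)$, applied coordinatewise, and define the continuous map
\[
\Phi(\lambda)=\operatorname{soft}\big(\lambda+\tilde\nu(\lambda)-b\big).
\]
Suppose that $\lambda=t\Phi(\lambda)$ with $t\in(0,1]$. If $\lambda_j\neq0$, then $\lambda_j+\tilde\nu_j(\lambda)-b_j=\lambda_j/t+3\sign(\lambda_j)$, so
\begin{equation}\label{eq:slack}
\sign(\lambda_j)\big(\tilde\nu_j(\lambda)-b_j\big)=3+(1/t-1)|\lambda_j|\geq3.
\end{equation}
Replacing $\tilde\nu(\lambda)$ by $\nu(h^\lambda)$ and $b$ by $\nu(h^*)$ changes the left-hand side by at most $2$. Together with \eqref{eq:lagrange}, this gives
\begin{equation}\label{eq:bounded}
\|\lambda\|_1\leq\ip{\lambda}{\nu(h^\lambda)-\nu(h^*)}\leq R(h^*)-R(h^\lambda)\leq R(h^*).
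\end{equation}
Hence $\Phi$ has a fixed point $\lambda$, and we verify the three claims for it.

First, \eqref{eq:bounded} shows that $R(h^\lambda)\leq R(h^*)$. Second, \eqref{eq:slack} with $t=1$ says that $\tilde\nu_j(\lambda)=b_j+3\sign(\lambda_j)$ on the support of $\lambda$. By \eqref{eq:generic}, the support has at most $s$ elements. Third, off the support we have $\operatorname{soft}(\tilde\nu_j(\lambda)-b_j)=0$. Thus $\|\tilde\nu(\lambda)-b\|_\infty\leq3$, and $\|\nu(h^\lambda)-\nu(h^*)\|_\infty\leq1+3+1$.
\end{proof}

\subsection{Constructing the Surrogate via the \texorpdfstring{$M^*$}{M*} Bound}\label{sec:surrogate}

We use the $M^*$ bound (\citealp{pajor}; see \citealp[Theorem~9.4.2]{vershynin}). Let $T$ be a symmetric convex body in a Euclidean space $V$, let $G$ be a standard Gaussian vector in $V$, and let $d\geq1$ be an integer. Then there is a linear map $S:V\to\RR^d$ such that
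\begin{equation}\label{eq:mstar}
\|v\|_2\leq\frac{c'}{\sqrt d}\;\E\sup_{t\in T}\ip Gt,\qquad\forall v\in T\cap\ker S,
\end{equation}
where $c'$ is universal. The next lemma is its standard dual form. Inner products of functions are taken in $L^2(\mathbb P_X)$.

\begin{lemma}\label{lem:width}
For each integer $d\geq0$, there are a subspace $E_d\subseteq\RR^K$ of dimension at most $d$ and a continuous map $P_d:\RR^K\to E_d$ with the following property. For every $u\in L^2$, the vector $v=(\ip{a_k}u)_{k\in[K]}$ satisfies
\[
\|P_d(v)-v\|_\infty\leq\frac{c_0\,\omega\,\|u\|_2}{\sqrt{d+1}},
\]
where $c_0$ is universal.
\end{lemma}

\begin{proof}
For $d=0$, take $P_0=0$ and note that $\|a_k\|_2\leq5\sqrt{\pi/2}\,\omega$.

For $d\geq1$, apply \eqref{eq:mstar} to $T=\operatorname{conv}\{\pm a_k\}$ in $V=\operatorname{span}\{a_k\}$. The right-hand side equals $\varrho=5c'\omega/\sqrt d$. On $\ker S$, the functional $\ip\cdot u$ therefore has norm at most $\varrho\|u\|_2$ with respect to the norm whose unit ball is $T$. By the Hahn--Banach theorem, its restriction to $\ker S$ extends to a functional $\psi$ on $V$ with $|\psi(a_k)|\leq\varrho\|u\|_2$ for all $k$. The difference $\ip\cdot u-\psi$ vanishes on $\ker S$, so it equals $\theta^\top S(\cdot)$ for some $\theta\in\RR^d$. Thus $v$ lies within $\ell_\infty$ distance $\varrho\|u\|_2$ of
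\[
E_d=\{(\theta^\top Sa_k)_{k\in[K]}:\theta\in\RR^d\}.
\]
Fix $q\in[2,\infty)$ with $K^{1/q}\leq2$, and let $P_d$ be the nearest-point map onto $E_d$ in $\ell_q$. It is well defined and continuous because $\ell_q$ is strictly convex. Since $\|\cdot\|_\infty\leq\|\cdot\|_q\leq2\|\cdot\|_\infty$, its error at $v$ is at most $2\varrho\|u\|_2$.
\end{proof}

Using the same $d$ for every class would cost a factor of $L$. We avoid this by giving each class a dimension proportional to the probability that it is predicted.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Extend $P_d$ to real $d\geq0$ by interpolating linearly between $P_{\lfloor d\rfloor}$ and $P_{\lceil d\rceil}$. Then $P_d(v)$ is jointly continuous in $(d,v)$. Let $\kappa=(c_0\omega)^2$, and define for each class $y$
\[
m_y(\lambda)=\Pr(h^\lambda(X)=y),\qquad d_y(\lambda)=\max(2\kappa m_y(\lambda)-1,0),\qquad\tilde\nu_{y,\cdot}(\lambda)=P_{d_y(\lambda)}\big(\nu_{y,\cdot}(h^\lambda)\big).
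\]
We check that $\tilde\nu$ is a $4\kappa$-dimensional surrogate.

\emph{Continuity.} If $\lambda_n\to\lambda$, then $h^{\lambda_n}(X)=h^\lambda(X)$ for all large $n$ almost surely, by Assumption~\ref{ass:ties}. By dominated convergence, $m_y(\lambda)$ and $\nu(h^\lambda)$ are continuous in $\lambda$, and hence so is $\tilde\nu$.

\emph{Accuracy.} We have $\nu_{y,k}(h^\lambda)=\ip{a_k}u$ for $u=\one[h^\lambda=y]$, and $\|u\|_2^2=m_y$. Moreover, $\lfloor d_y\rfloor+1\geq\max(1,d_y)\geq\kappa m_y$. By Lemma~\ref{lem:width}, both $P_{\lfloor d_y\rfloor}$ and $P_{\lceil d_y\rceil}$ have error at most $1$, and so does any convex combination of them.

\emph{Dimension.} Row $y$ of $\tilde\nu(\lambda)$ lies in $E_{\lfloor d_y\rfloor}+E_{\lceil d_y\rceil}$. This space has dimension $0$ if $d_y=0$, and at most $2d_y+1\leq4\kappa m_y$ otherwise. Since $\sum_ym_y=1$, the product of these spaces has dimension at most $4\kappa$. Only finitely many such products occur, because $d_y\leq2\kappa$.

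Proposition~\ref{prop:fixed} now gives the theorem with $c=4c_0^2$.
\end{proof}

\subsection{Instantiations of the Representation}\label{sec:inst}

\paragraph{Intersecting Groups.}
Setting $\eps_k=\eps/\sqrt{p_k}$ in \eqref{eq:width} gives $O(\eps^{-2}\ln K)$ weights with no lower bound on the group masses. This slack is smaller than the $\eps/p_k$ allowed by the mass-weighted criterion of \citet{kearns}. For all conjunctions of $M$ binary attributes, the number of weights is $O(M/\eps^2)$ under SP, and $O((M+\ln L)/\eps^2)$ under EOpp or EO.

\paragraph{Infinite Families.}
Suppose that the groups are observed sets of mass at least $p$ from a class of VC dimension $d\geq1$. The functions $\gamma_k$ then have a finite $\eps$-net in $L^2$. With $\eps_k=\eps$, Dudley's inequality bounds the width of the net by $O(\sqrt d/(p\eps))$ \citep[Sections~8.1 and~8.3]{vershynin}. Applying Theorem~\ref{thm:main} to the net gives a rule with $O(d/(p\eps)^2)$ weights that matches the rates of every group in the class to within $3\eps$.

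\paragraph{Predictive Parity.}
This criterion equalizes $\Pr(Y=1\mid h(X)=1)$ across groups, and lies outside Definition~\ref{def:fair}. Intersect each group with $\{Y=0\}$ and $\{Y=1\}$, and apply the theorem with $\eps_k=\eps$. Within each original group, $\Pr(h(X)=1,Y=1)$ and $\Pr(h(X)=1)$ both move by at most $\eps$. If $h^*$ accepts at least a fraction $\beta>\eps$ of every group, each predictive value therefore moves by at most $2\eps/\beta$.

\section{Sparse Post-Processing for Group Fairness}\label{sec:alg}

The proof of Theorem~\ref{thm:main} does not give an efficient algorithm. We now show that a modification of the linear program in LinearPost yields sparse weights as well.

\paragraph{Algorithm.}
Let $x_1,\dots,x_N$ be i.i.d.\ unlabeled samples, and put $\hat p_k=\frac1N\sum_ig(x_i,k)$ and $\hat\gamma_k=g(\cdot,k)/\hat p_k$. A randomized classifier on the sample is a row-stochastic table $\pi\in\RR^{[N]\times\calY}$, and we denote the polytope of these tables by $\Pi$. Let $J$ be the set of triples $j=(y,k,k')$ such that $k,k'\in\calI$ for some $(y,\calI)\in\calC$, so that $|J|\leq LK^2$. The empirical disparities of a table $v$ are
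\[
(Av)_j=\frac1N\sum_{i=1}^N\big(\hat\gamma_k(x_i)-\hat\gamma_{k'}(x_i)\big)\,v(i,y),\qquad j=(y,k,k')\in J.
\]
Algorithm~\ref{alg:main} draws a Gaussian table $z$ and solves
\begin{equation}\label{eq:lp}
\min_{\pi\in\Pi}\ \frac1N\sum_{i,y}r(x_i,y)\,\pi(i,y)\qquad\text{subject to}\qquad\big(A(\pi+z)\big)_j\leq\alpha+\frac\eps2,\quad\forall j\in J.
\end{equation}
The noise is used only in training, and the returned classifier is deterministic.

\begin{algorithm}[t]
\caption{Sparse Fair Classification via Perturbed Constraints}\label{alg:main}
\begin{algorithmic}[1]
\Require Predictors $r,g$, the bound $B$, samples $x_1,\dots,x_N$, constraints $\calC$, and parameters $\alpha,\eps,\delta$
\State Set $\Lambda=\ln(KLN/\delta)$ and $\tau=\frac\eps{64}\sqrt{N/(B\Lambda)}$
\State Draw $z\in\RR^{[N]\times\calY}$ with independent $\mathcal N(0,\tau^2)$ entries
\State Compute optimal multipliers $\lambda\in\RR^J_{\geq0}$ of \eqref{eq:lp} supported on linearly independent rows of $A$
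\State Set $\hat w(y,k)=\sum_{k'}(\lambda_{y,k,k'}-\lambda_{y,k',k})/\hat p_k$, where $\lambda$ is zero outside $J$
\State \Return $h_{\hat w}$
\end{algorithmic}
\end{algorithm}

The program has $NL$ variables and possibly exponentially many constraints. We access the constraints through an \emph{auditor}, which takes a table $v$ and returns a row of $A$ maximizing $(Av)_j$. For SP, EOpp, and EO, this amounts to finding the groups with the highest and lowest average of given numbers on the sample. As in \citet{kearns}, we treat the search over groups as an oracle, since it can be hard in the worst case.

\begin{theorem}[Sparse Estimation]\label{thm:alg}
Let $\eps,\delta\in(0,1)$, $\alpha\geq0$, and $\Lambda=\ln(KLN/\delta)$. Suppose that Assumption~\ref{ass:ties} holds and that $N\geq c_1B^2\Lambda^3/\eps^4$, where $c_1$ is a sufficiently large universal constant. Then, with probability at least $1-\delta$, Algorithm~\ref{alg:main} returns an $(\alpha+\eps)$-fair classifier with
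\[
\|\hat w\|_0=O\Big(\frac{B\Lambda^2}{\eps^2}\Big)\qquad\text{and}\qquad R(h_{\hat w})\leq\OPT_\alpha.
\]
For rational inputs, the running time and the number of auditor calls are polynomial in $N$, $L$, $\Lambda$, and the bit length of the entries.
\end{theorem}

The proof is deferred to Appendix~\ref{app:alg}, except for its main ingredient. The following inequality holds for any linear program whose constraints are translated by a Gaussian vector. It says that many independent constraints can be tight only if the solution is large relative to $\tau$ or correlates strongly with the noise.

\begin{lemma}[Rank of the Tight Constraints]\label{lem:volume}
Let $\Pi\subset\RR^n$ be a polytope, let $P=\{v:Av\leq b\}$, and fix a linear objective. For $z\in U=P-\Pi$, let $\pi(z)$ be the lexicographically smallest minimizer over $\{\pi\in\Pi:\pi+z\in P\}$. Let $\rho(z)$ be the rank of the rows of $A$ that are tight at $\pi(z)+z$. If $z\sim\mathcal N(0,\tau^2I)$, then
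\[
\E\bigg[\one[z\in U]\;2^{\rho(z)}\exp\Big(\frac{\ip z{\pi(z)}}{\tau^2}-\frac{\|\pi(z)\|_2^2}{2\tau^2}\Big)\bigg]\leq1.
\]
\end{lemma}

\begin{proof}
We show that the map $\Psi(z)=z-\pi(z)$ is injective on $U$ and expands volume by the factor $2^{\rho(z)}$.

Suppose that $z-\pi=z'-\pi'$, where $\pi=\pi(z)$ and $\pi'=\pi(z')$. Then $\pi'+z=\pi+z'$. This point is the midpoint of $\pi+z$ and $\pi'+z'$, so it lies in $P$. Hence $\pi'$ is feasible for $z$ and $\pi$ is feasible for $z'$. Both were selected by the same total order, so $\pi=\pi'$ and $z=z'$.

Next, partition $U$ into finitely many semialgebraic pieces according to the faces $F$ of $P$ and $H$ of $\Pi$ whose relative interiors contain $\pi(z)+z$ and $\pi(z)$, respectively. Consider a piece of positive measure, and let $F_0$ and $H_0$ be the linear subspaces parallel to its faces. The piece lies in $F-H$, so $F_0+H_0=\RR^n$. Also, $F_0\cap H_0=\{0\}$. Otherwise $\pi(z)\pm e$ would both be feasible for some small $e\neq0$, and one of them would precede $\pi(z)$ in the order. Since $F_0$ is the kernel of the tight rows, $\dim H_0=n-\dim F_0=\rho(z)$.

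Let $Q$ be the projection onto $H_0$ along $F_0$. For $z,z'$ in the piece, $\pi(z')-\pi(z)\in H_0$ and $\pi(z')-\pi(z)+z'-z\in F_0$, so $\pi(z')-\pi(z)=-Q(z'-z)$. On the piece, $\Psi$ is therefore affine with determinant $\det(I+Q)=2^{\rho(z)}$.

With $\varphi$ the density of $z$, a change of variables on each piece gives
\[
\int_U2^{\rho(z)}\varphi(z-\pi(z))\,dz\leq\int_{\Psi(U)}\varphi\leq1.
\]
The exponential in the statement is $\varphi(z-\pi(z))/\varphi(z)$.
\end{proof}

In \eqref{eq:lp}, a solution with rank $\rho$ is a mixture of labelings produced by $2\rho$ weights. There are few such labelings, so the correlation of the solution with $z$ grows only like $\sqrt\rho$. Comparing this with the factor $2^\rho$ bounds $\rho$.

\section{Tightness of the Representation}\label{sec:tight}

We first note that some slack is necessary. An exactly optimal classifier can need every group, even when the tolerance $\alpha$ is a constant.

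\begin{example}[Exact Solutions Are Dense]
Let $f=\Pr(Y=1\mid X)$ be uniform on $[0,1]$, and given $f$, let $Z_1,\dots,Z_K$ be observed independent Bernoulli$(f)$ variables. Use the 0-1 loss, and require the acceptance rate of each group to be within $\alpha\in(0,1/4)$ of the overall rate. The dual problem is concave and invariant under permutations of the groups, so it has a symmetric maximizer. The optimal fair classifier is the almost surely unique minimizer of the corresponding Lagrangian, namely $\one[f>\frac12+\lambda\sum_k(2Z_k-1)]$ for some scalar $\lambda$. The choice $\lambda=0$ has disparity $1/4$, so $\lambda\neq0$. This classifier depends on every $Z_k$, and any $w$ representing it has $\|w\|_0\geq K$.
\end{example}

With slack, the dependence of Corollary~\ref{cor:fair} on each of its parameters is optimal (proof deferred to Appendix~\ref{app:lower}).

\begin{theorem}[Lower Bound]\label{thm:lower}
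Let $0<\eps\leq1/40$, let $\Gamma\geq2$ be an even integer, and let $K\geq2\Gamma/\eps^2$. There is a binary classification problem with the 0-1 loss and $K$ observed groups, each of mass $1/\Gamma$, that satisfies Assumption~\ref{ass:ties} and has the following property under SP. Every $\eps$-fair $h_w$ with $R(h_w)\leq\OPT_0+0.05$ has
\[
\|w\|_0=\Omega\Big(\frac\Gamma{\eps^2}\ln\frac{K\eps^2}\Gamma\Big).
\]
\end{theorem}

This matches Corollary~\ref{cor:fair} whenever $K\geq(\Gamma/\eps^2)^2$.

\begin{remark}[The Remaining Range]
For two classes, Theorem~\ref{thm:lower} is tight for all $K\geq2\Gamma/\eps^2$. \citet{carl} show that for $T=\operatorname{conv}\{\pm a_1,\dots,\pm a_K\}$ and $1\leq d\leq K$, the right-hand side of \eqref{eq:mstar} can be replaced by $O(\max_k\|a_k\|_2\sqrt{\ln(1+K/d)/d})$. With this bound, the proof of Lemma~\ref{lem:width} gives error at most $1$ for all $\|u\|_2\leq1$ at some $d=O(\Gamma\eps^{-2}\ln(K\eps^2/\Gamma))$. (If this $d$ exceeds $K$, take $P_d$ to be the identity.) Applying $P_d$ to both classes gives a $2d$-dimensional surrogate, to which Proposition~\ref{prop:fixed} applies.
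\end{remark}

\section{Conclusion and Limitations}\label{sec:conclusion}

A linear post-processing needs only logarithmically many nonzero weights to match the risk of any classifier and, up to a small slack, all of its group-conditional rates. We determined the worst-case number of weights up to a constant factor. Exponentially many groups therefore force neither exponentially many parameters nor a randomized ensemble.

Like LinearPost, our classifiers need a multicalibrated group predictor when membership is unobserved, and they need noise at test time if Assumption~\ref{ass:ties} fails. The constants are not optimized, and we have not evaluated the algorithm empirically.

\paragraph{Computing the Sparsest Rule.}
The optimal bound of Theorem~\ref{thm:main} is an existence result. Algorithm~\ref{alg:main} has $B$ in place of $\Gamma$ and $\Lambda^2$ in place of $\ln K$, and we do not claim that its sample size is optimal. We leave open whether the optimal number of weights can be reached in polynomial time.

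\appendix

\section{Proofs for Section~\ref{sec:alg}}\label{app:alg}

We begin with two facts about sparse rules on a sample. Call $x$ \emph{tied} under $w$ if the minimizer in \eqref{eq:rule} is not unique.

\begin{lemma}\label{lem:ties}
Under Assumption~\ref{ass:ties}, almost surely, every $w$ has at most $\|w\|_0$ tied sample points.
\end{lemma}

\begin{proof}
Fix a support $T$ of size $n$, a list of $n+1$ distinct sample indices, and a pair of distinct classes for each index. There are finitely many such choices. Suppose that some $w\in\RR^T$ makes both chosen classes minimizers at every listed point. Each point then gives an affine equation in $w$, and the linear part of one of them, say that of $x_i$, lies in the span of the linear parts of the preceding ones. The equation of $x_i$ therefore also holds at $w^0$, the minimum-norm solution of the preceding equations. Note that $w^0$ is a function of the preceding points, and is thus independent of $x_i$.

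If $g(x_i,\cdot)=0$, then $x_i$ is tied under the zero weights. Otherwise, start from $w^0$ and add a large enough integer to all weights of the classes outside the chosen pair, which makes $x_i$ tied. In either case, $x_i$ is tied under one of countably many weight vectors determined by the preceding points. This has probability zero by Assumption~\ref{ass:ties}.
\end{proof}

Let $\calL_n$ be the set of labelings $(y_1,\dots,y_N)$ such that, for some $w$ with $\|w\|_0\leq n$, each $y_i$ is a minimizer in \eqref{eq:rule} at $x_i$.

\begin{lemma}\label{lem:count}
On any $N'$ points, the rules $h_w$ with $\|w\|_0\leq n$ produce at most $(KL^3N')^n$ labelings. Under Assumption~\ref{ass:ties}, almost surely $|\calL_n|\leq e^{4n\Lambda}$ for all $n\geq0$.
\end{lemma}

\begin{proof}
We may assume $n\leq KL$. There are at most $(KL)^n$ supports of size $n$. For a fixed support, the sets of minimizers are determined by the signs, in $\{-,0,+\}$, of $m=N'\binom L2$ affine functions on $\RR^n$. An arrangement of $m$ hyperplanes in $\RR^n$ has at most $\sum_{i\leq n}2^i\binom mi\leq(2m+1)^n\leq(N'L^2)^n$ faces, which gives the first claim. By Lemma~\ref{lem:ties}, each sign pattern on the sample admits at most $L^n$ choices of minimizers. Hence $|\calL_n|\leq(KL^4N)^n\leq e^{4n\Lambda}$.
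\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We use six events, each of which fails with probability at most $\delta/8$. Note that $e^{-\Lambda}\leq\delta/8$, since $K,L,N\geq2$.

\paragraph{Feasibility.}
The variable $\gamma_k(X)/B$ lies in $[0,1]$ and has mean $1/B$. By the multiplicative Chernoff bound, with probability at least $1-\delta/8$ we have $|\hat p_k/p_k-1|\leq\eps/32$ for all $k$. On this event,
\begin{equation}\label{eq:mass}
\Big|\frac{p_k}{\hat p_k}-1\Big|\leq\frac\eps{16},\qquad0\leq\hat\gamma_k\leq2B,\qquad\frac1N\sum_i\big(\hat\gamma_k(x_i)-\hat\gamma_{k'}(x_i)\big)^2\leq4B,
\end{equation}
where the last bound uses $\frac1N\sum_i\hat\gamma_k(x_i)=1$. Given such a sample, each $(Az)_j$ is a centered Gaussian with variance at most $4B\tau^2/N=\eps^2/(1024\Lambda)$. So, except with probability $2LK^2e^{-8\Lambda}\leq\delta/8$,
\begin{equation}\label{eq:noise}
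\|Az\|_\infty\leq\eps/8.
\end{equation}
Constant classifiers have $A\pi=0$, so \eqref{eq:lp} is then feasible.

\paragraph{Sparsity.}
Let $\pi=\pi(z)$ and $\rho=\rho(z)$ be as in Lemma~\ref{lem:volume}. By linear programming duality, $\lambda\geq0$ is an optimal multiplier if and only if
\begin{itemize}
\item[(i)] it is supported on rows that are tight at $\pi+z$, and
\item[(ii)] each $\pi(i,\cdot)$ is supported on the minimizers in \eqref{eq:rule} at $x_i$ under the corresponding $\hat w$.
\end{itemize}
Condition (ii) depends on $\lambda$ only through $A^\top\lambda$. By Carath\'eodory's theorem for cones, an optimal $\lambda$ with linearly independent support therefore exists. Any such $\lambda$ has $\|\lambda\|_0\leq\rho$ by (i), so $\|\hat w\|_0\leq2\rho$. By (ii), $\pi$ is a convex combination of labelings in $\calL_{2\rho}$.

For a fixed labeling, $\sum_iz(i,y_i)\sim\mathcal N(0,N\tau^2)$. The sets $\calL_n$ do not depend on $z$. By Lemma~\ref{lem:count} and a union bound, except with probability $\sum_{n\geq0}e^{4n\Lambda-(5n+4)\Lambda}\leq\delta/8$,
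\[
-\sum_iz(i,y_i)\leq\tau\sqrt{2N(5n+4)\Lambda},\qquad\forall n\geq0,\ (y_i)_i\in\calL_n.
\]
Taking $n=2\rho$ gives $-\ip z\pi\leq\tau\sqrt{(20\rho+8)N\Lambda}$.

By Markov's inequality, the random variable in Lemma~\ref{lem:volume} is at most $e^\Lambda$, except with probability $\delta/8$. Taking logarithms and using $\|\pi\|_2^2\leq N$, we obtain
\[
\rho\ln2\leq\Lambda+\frac N{2\tau^2}+\sqrt{(20\rho+8)\,\Lambda\,\frac N{\tau^2}}.
\]
Since $N/\tau^2=4096B\Lambda/\eps^2$, solving for $\rho$ gives
\[
\|\hat w\|_0\leq2\rho\leq s:=\lceil c_2B\Lambda^2/\eps^2\rceil,
\]
where $c_2$ is universal and does not depend on $c_1$.

\paragraph{Uniform Convergence.}
Let $\mathcal F$ consist of the functions $\gamma_k\one[h_w=y]$ with $\|w\|_0\leq s$, and let $t=\eps/64$. Each $\phi\in\mathcal F$ has variance at most $B\leq Nt^2/8$. Symmetrization with an independent sample $x_1',\dots,x_N'$ therefore gives
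\[
\Pr\Big(\sup_{\phi\in\mathcal F}\Big|\frac1N\sum_i\phi(x_i)-\E\phi\Big|>t\Big)\leq2\Pr\Big(\sup_{\phi\in\mathcal F}\Big|\frac1N\sum_i\sigma_i\big(\phi(x_i)-\phi(x_i')\big)\Big|>\frac t2\Big),
\]
where the $\sigma_i$ are independent random signs. Except with probability $Ke^{-2N/(3B)}$, we have $\sum_i(\gamma_k(x_i)+\gamma_k(x_i'))\leq4N$ for all $k$, and then $\sum_i(\phi(x_i)-\phi(x_i'))^2\leq4BN$ for all $\phi$. By Lemma~\ref{lem:count}, $\mathcal F$ has at most $e^{(3s+1)\Lambda}$ restrictions to the $2N$ points. Hoeffding's inequality for the signs bounds the right-hand side by
\[
2Ke^{-2N/(3B)}+4\exp\Big((3s+1)\Lambda-\frac{Nt^2}{32B}\Big).
\]
For $c_1$ large enough, this is at most $\delta/8$, and also $2Bs/N\leq\eps/16$.

\paragraph{Constraint Violation.}
For $j=(y,k,k')$ and any classifier $h$, define
\[
D_j(h)=\mu_{y,k}(h)-\mu_{y,k'}(h),\qquad\tilde D_j(h)=\frac{p_k}{\hat p_k}\mu_{y,k}(h)-\frac{p_{k'}}{\hat p_{k'}}\mu_{y,k'}(h).
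\]
By \eqref{eq:mass}, $|\tilde D_j(h)-D_j(h)|\leq\eps/8$. By (ii) and Lemma~\ref{lem:ties}, $h_{\hat w}$ agrees with $\pi$ on all but at most $s$ sample points. Combining this with uniform convergence and \eqref{eq:noise},
\begin{equation}\label{eq:transfer}
\big|\tilde D_j(h_{\hat w})-\big(A(\pi+z)\big)_j\big|\leq4t+\frac{2Bs}N+\frac\eps8\leq\frac\eps4.
\end{equation}
Hence $D_j(h_{\hat w})\leq\alpha+\eps/2+\eps/4+\eps/8<\alpha+\eps$ for all $j\in J$.

\paragraph{Excess Risk.}
Let $h^*$ be any $\alpha$-fair classifier, so that $\tilde D_j(h^*)\leq\alpha+\eps/8$. If $\lambda_j>0$, then row $j$ is tight, and \eqref{eq:transfer} gives $\tilde D_j(h_{\hat w})\geq\alpha+\eps/4$. By the definition of $\hat w$, the rule $h_{\hat w}$ minimizes $R(h)+\sum_j\lambda_j\tilde D_j(h)$ over all classifiers. Therefore
\[
R(h_{\hat w})\leq R(h^*)+\sum_j\lambda_j\big(\tilde D_j(h^*)-\tilde D_j(h_{\hat w})\big)\leq R(h^*).
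\]

\paragraph{Running Time.}
We first show that $z$ can be rounded. In the notation of Lemma~\ref{lem:volume}, there are at most $(2|J|+2)^{NL}=e^{O(NL\Lambda)}$ pairs of nonempty faces $(F',H')$. Each difference $F'-H'$ that is not full-dimensional lies in a hyperplane. So, except with probability $\delta/8$, the Gaussian vector $z$ is at distance at least $\tau e^{-O(NL\Lambda)}$ from all of these differences.

Almost surely, the faces $F,H$ selected at $z$ have complementary directions. The interior of $F-H$ is then $\operatorname{relint}F-\operatorname{relint}H$, and its boundary consists of lower-dimensional differences of faces. A rounding $\bar z$ of $z$ to $O(NL\Lambda)$ bits per entry stays in this interior, so $\bar z=\bar v-\bar\pi$ with $\bar v\in\operatorname{relint}F$ and $\bar\pi\in\operatorname{relint}H$. Conditions (i) and (ii) depend only on these faces. Thus $\bar\pi$ is optimal for $\bar z$, and the programs for $z$ and $\bar z$ have the same optimal multipliers.

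The auditor is a separation oracle for the rational program with $\bar z$. Given such an oracle, the ellipsoid method finds in oracle-polynomial time an optimal dual solution supported on polynomially many rows returned by the oracle \citep[Lemma~6.5.15]{gls}. Gaussian elimination then carries out the Carath\'eodory reduction to linearly independent rows.
\end{proof}

\section{Proofs for Section~\ref{sec:tight}}\label{app:lower}

The construction divides the population into cells whose scores are tightly clustered, so that each weight can fine-tune at most one cell. The groups are chosen to detect any large set of cells that have not been tuned. They come from the following family of sign vectors.

\begin{lemma}\label{lem:signs}
For integers $\ell,t\geq1$ and $n=\ell t$, there is a set $\Sigma=-\Sigma\subseteq\{\pm1\}^n$ with $|\Sigma|\leq100\ell\,2^t$ such that
\[
\max_{\sigma\in\Sigma}\ip\sigma\Delta\geq\frac{\|\Delta\|_1}{3\sqrt\ell},\qquad\forall\Delta\in\RR^n.
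\]
\end{lemma}

\begin{proof}
Draw $m=100\ell$ independent uniform vectors $\sigma^1,\dots,\sigma^m\in\{\pm1\}^\ell$. For a unit vector $v$, the variable $\ip{\sigma^1}v$ has second moment $1$ and fourth moment at most $3$, so $\E|\ip{\sigma^1}v|\geq1/\sqrt3$ by H\"older's inequality. By symmetrization and contraction,
\[
\E\sup_{\|v\|_2=1}\Big(\E|\ip{\sigma^1}v|-\frac1m\sum_i|\ip{\sigma^i}v|\Big)\leq2\sqrt{\ell/m}=\frac15.
\]
Hence some draw satisfies $\frac1m\sum_i|\ip{\sigma^i}v|\geq\|v\|_2/3\geq\|v\|_1/(3\sqrt\ell)$ for all $v\in\RR^\ell$.

Let $\Sigma$ consist of the concatenations $(\pm\sigma^i,\dots,\pm\sigma^i)$ of $t$ blocks, over all $i$ and all choices of block signs. Split $\Delta$ into blocks $\Delta^1,\dots,\Delta^t$. By averaging, some $i$ has $\sum_b|\ip{\sigma^i}{\Delta^b}|\geq\|\Delta\|_1/(3\sqrt\ell)$, and a suitable choice of block signs attains this sum.
\end{proof}

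\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $\ell=\lfloor(40\eps)^{-2}\rfloor$, $t=\lceil\log_2(K\eps^2/\Gamma)\rceil$, $n=\ell t$, and $s=\lfloor\Gamma n/8\rfloor$. Let $\Sigma$ be given by Lemma~\ref{lem:signs}.

\paragraph{Groups.}
The population has $\Gamma/2$ regions, and each region has $n$ pairs of cells. All cells have equal mass, and the cell of an individual is observed. The two cells of a pair are marked $+$ and $-$. For each region and each $\sigma\in\Sigma$, form the group that takes the cell marked $\sigma_i$ from the $i$th pair of that region. Each group has mass $1/\Gamma$. There are at most $50\Gamma\ell\,2^t\leq K/16$ groups, and we repeat groups to reach exactly $K$.

\paragraph{Scores.}
Let $f(x)=\Pr(Y=1\mid X=x)$. In each cell, $f$ is distributed on a \emph{low} interval inside $(0,0.01)$ and a \emph{high} interval inside $(0.99,1)$, uniformly on each. The high interval carries mass $2/3$ in a $+$ cell and $1/3$ in a $-$ cell. The rule \eqref{eq:rule} accepts $x$ exactly when
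\[
f(x)>\frac12+\frac12\sum_kg(x,k)\big(w(1,k)-w(0,k)\big).
\]
This threshold is constant on each cell, so Assumption~\ref{ass:ties} holds.

Say that $w$ \emph{tunes} a cell if its threshold falls in one of the two intervals of that cell. As $w$ ranges over $\|w\|_0\leq s$, the vector of thresholds ranges over a finite union of affine subspaces of dimension at most $s$. The projection of each subspace onto any $s+1$ cells is a closed null set. We may thus choose the midpoints of the intervals so that, for any $s+1$ cells and any choice of one interval in each, the vector of midpoints is at positive distance from all of these projections. There are finitely many such choices. Taking the intervals short enough then ensures that every $w$ with $\|w\|_0\leq s$ tunes at most $s$ cells.

\paragraph{Risk.}
Define the \emph{nominal error} of a classifier as its probability of rejecting a high score or accepting a low score. It differs from the risk by at most $0.01$. Accepting the top half of every cell is $0$-fair and has nominal error $1/6$, so $\OPT_0\leq1/6+0.01$. A rule with risk at most $\OPT_0+0.05$ therefore has nominal error below $1/4$.

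\paragraph{Disparity.}
Suppose that such a rule $h_w$ has $\|w\|_0\leq s$. A pair that is entirely accepted or entirely rejected has nominal error $1/2$, so at most half of the $\Gamma n/2$ pairs are of this kind. At most a quarter of the pairs contain a tuned cell. In each remaining pair, the acceptance rates lie in $\{0,\frac23,1\}$ and $\{0,\frac13,1\}$ and are unequal, so they differ by at least $1/3$.

For a region, let $\Delta_i$ be the acceptance rate of the $+$ cell minus that of the $-$ cell in pair $i$. Since at least a quarter of all pairs remain, some region has $\|\Delta\|_1\geq n/12$. The acceptance rates of its groups $\sigma$ and $-\sigma$ differ by $\ip\sigma\Delta/n$. By Lemma~\ref{lem:signs}, for some $\sigma\in\Sigma$ this difference is at least
\[
\frac1{36\sqrt\ell}\geq\frac{40\eps}{36}>\eps.
\]
So $h_w$ is not $\eps$-fair. Every rule as in the statement therefore has $\|w\|_0>s$, and since $\ell\geq1/(3200\eps^2)$,
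\[
\|w\|_0>\frac{\Gamma\ell t}8\geq\frac\Gamma{25600\,\eps^2}\log_2\frac{K\eps^2}\Gamma.\qedhere
\]
\end{proof}

\end{document}
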